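\documentclass[12pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pf}[1]{\medskip\noindent{\sc Proof of #1.}}
\newcommand{\step}[1]{\medskip\noindent{\it #1.}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}

\begin{document}

\title{The MA($q$) hypothesis can be tested against all nonlinear ergodic series with summable cumulants exactly when $N-q\to\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From $N$ observations we test whether a time series is a moving average of order at most $q=q_N$ with iid innovations. The coefficients and the innovation law are arbitrary; no moments, density or invertibility are assumed. A test of level $\alpha$ that is consistent against every nonlinear ergodic process with summable cumulants of all orders is shown to exist if and only if $N-q_N\to\infty$. The test is a theoretical construction, based on a lag-window estimator of sums of squared covariances whose bandwidth is nearly the whole sample. We also construct a nonlinear process whose normalized polyspectra of every order have constant modulus. The classical polyspectral criteria therefore do not characterize linearity, even when all orders are used.
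\end{abstract}

\section{Introduction}

Tests of linearity are one of the main reasons for estimating higher-order spectra. Call a stationary series \emph{linear} if it has the law of $\mu+\sum_{j\in\bZ}h_j\eps_{t-j}$, where $h\in\ell^2$ and the $\eps_j$ are iid with mean zero and finite variance. If the innovations have $s$-th cumulant $\kappa_s$, the $s$-th order spectral density is
\begin{equation}\label{eq:factor}
f_s(\omega_1,\ldots,\omega_s)=\frac{\kappa_s}{(2\pi)^{s-1}}\,\hat h(\omega_1)\cdots\hat h(\omega_s),
\qquad \omega_1+\cdots+\omega_s=0,
\end{equation}
where $\hat h$ is the transfer function. Hence $|f_s|^2/\prod_if_2(\omega_i)$ is constant \cite{brillinger65}. The tests of Subba Rao and Gabr \cite{gabr80} and Hinich \cite{hinich82} check this for $s=3$. They motivated the flat-top polyspectral estimators of Berg and Politis \cite{berg06}, and resampling versions followed \cite{berg10,berg12}. A recent test of Ghosh, McElroy and Lahiri \cite{ghosh24} uses bispectral means. Each of these tests examines one consequence of linearity, and so misses some nonlinear processes. The question behind them is whether linearity itself can be tested.

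Two answers are known, at opposite extremes. If a parametric model allows the innovations to be recovered, its residuals can be tested for independence; see, for instance, \cite{hong03}. If the filter is unrestricted, Bickel and B\"uhlmann \cite{bickel96,bickel97} showed that the closure of the moving averages contains Poisson sums of independent copies of a stationary process. They concluded that no test separates linear from nonlinear series perfectly.

We locate the boundary between these extremes. Let $\cM(q)$ be the class of all processes
\begin{equation}\label{eq:null}
X_t=\mu+\sum_{j=0}^qh_j\eps_{t-j},\qquad \eps_j\text{ iid with an arbitrary law on }\bR .
\end{equation}
The alternatives are the nonlinear processes that satisfy the standard assumption of polyspectral analysis \cite{brillinger81}:
\begin{quote}
(A) $X$ is stationary and ergodic, has moments of all orders, and for every $s\ge2$ its $s$-th order cumulant function is absolutely summable over $\bZ^{s-1}$.
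\end{quote}
Our main result is that $\cM(q_N)$ has a level $\alpha$ test consistent against all of these alternatives if and only if
\[
N-q_N\to\infty .
\]
For example, the null hypothesis may have $N-\log\log N$ free coefficients, together with an unknown innovation law that may have no mean. To our knowledge, no test with uniform level and this range of consistency was available even for $q_N$ a small fraction of $N$.

There are two obstacles. The first is that some alternatives, such as the sum of two independent moving averages, are weak limits of linear processes. No statistic that estimates a fixed finite-dimensional distribution can exclude them. We show that a linear process that imitates a nonlinear one must have dependence at long lags. This dependence may be below the noise level at every single lag, but its sum of squares stays away from zero and can be estimated up to lag $q_N$. The second obstacle is that, without moment assumptions, a few very large innovations can write an arbitrary pattern into the sample. We show that when $q<N$, simple diagnostics of the data rule this out.

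Section 2 introduces the sums of squares, shows that they separate linear from nonlinear processes, and gives their estimator. Section 3 contains the test and the main result, Theorem \ref{thm:main}. Section 4 shows that the constant-modulus criteria of all orders together do not imply linearity. Proofs are in the appendix.

\section{Asymptotic performance of a full-bandwidth window}

For a polynomial $W$ in $d+1$ variables, possibly with complex coefficients, put $W_t=W(X_t,\ldots,X_{t+d})$. Let $\gamma_W(u)=\E[(W_u-\E W_0)\overline{(W_0-\E W_0)}]$, and define the \emph{energy}
\[
\cE_W=\sum_{u\in\bZ}|\gamma_W(u)|^2 .
\]
It is finite under (A). The first theorem says that a limit of linear processes is linear unless some energy escapes to infinite lags. Weak convergence refers to finite-dimensional distributions.

\begin{theorem}\label{thm:closed}
Let $Q_k$ be laws of centered linear processes with moments of all orders, converging weakly to $P$. Assume that for all monomials $F$ and $G$ the sequence $(\cov_{Q_k}(F_0,G_u))_{u\in\bZ}$ converges in $\ell^2$ as $k\to\infty$. Then $P$ is linear.
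\end{theorem}

\begin{remark}\label{rmk:two}
Convergence at each fixed lag is not enough. Let $\eps,\eps'$ be independent iid sequences, uniform on $[-1,1]$, and let $\eta>0$. As $q\to\infty$, the linear process $\eps_t+\eta(\eps_{t-q+1}+\eps_{t-q})$ converges weakly to
\begin{equation}\label{eq:two}
X_t=\eps_t+\eta(\eps'_t+\eps'_{t-1}).
\end{equation}
The normalized trispectrum of (\ref{eq:two}) is continuous. At $(\omega,-\omega,\omega,-\omega)$ it is a nonzero multiple of $(1+a^2)/(1+a)^2$, where $a=\eta^2|1+e^{i\omega}|^2$. This is not constant, so (\ref{eq:two}) is nonlinear.
\end{remark}

We now estimate the energy from $x_1,\ldots,x_N$. Integrals over frequency, and the norms $\|\cdot\|_{L^r}$, use the uniform probability measure on $[-\pi,\pi]$. Let $\nu=N-d$. For intervals of integers $I,J\subset[1,\nu]$ of the same length $n$, set
\[
A_I^W(\omega)=\frac1{\sqrt n}\sum_{t\in I}\Big(W_t-\frac1n\sum_{v\in I}W_v\Big)e^{-it\omega},
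\qquad
U(I,J)=\int|A_I^W|^2\,|A_J^W|^2 .
\]
The statistic $\frac12U([1,\nu],[1,\nu])$ is the familiar integral of the squared periodogram \cite{deo00}. It gives almost no weight to lags near $N$. To restore those lags we compare blocks at the two ends of the sample. Fix an integer $1\le m\le\nu$, let $\cN$ be the set of powers of two in $[m,\nu/3]$, and put $I_n=[1,n]$ and $J_n=[\nu-n+1,\nu]$. Define
\begin{equation}\label{eq:Ehat}
\widehat\cE_W=\tfrac12U(I_\nu,I_\nu)+\sum_{n\in\cN}\Big\{U(I_n,J_n)-\tfrac12U(I_n,I_n)\Big\}.
\end{equation}
This estimates $\cE_{W,N}=\sum_u\lambda_N(u)|\gamma_W(u)|^2$, where the lag-window is
\[
\lambda_N(u)=\Big(1-\frac{|u|}{\nu}\Big)_+^2+\sum_{n\in\cN}\Big(1-\frac{|u-\nu+n|}{n}\Big)_+^2 .
\]
The window satisfies
\begin{equation}\label{eq:window}
0\le\lambda_N\le4,\qquad \lambda_N(u)\to1\text{ for fixed }u,\qquad
\lambda_N(u)\ge\tfrac1{36}\text{ for }0\le u\le\nu-m .
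\end{equation}
To see the last property, put $y=\nu-u$. If $y>\nu/6$, use the first term. Otherwise use the term with $y\le n<2y$, which equals $(y/n)^2$. The upper bound holds because the terms with $n\le y/2$ vanish and those with $n\ge y$ sum to at most $4/3$.

For a filter with $\|h\|_2=1$, let $\Lambda_n\ge1$ be the operator norm of the matrix $(h_{t-j})_{1\le t\le n,\,j\in\bZ}$.

\begin{theorem}\label{thm:energy}
Let $W$ be a polynomial of degree at most $d$ in $d+1$ variables.
\begin{itemize}
\item[(i)] Under (A), if $m\to\infty$ then $\widehat\cE_W\to\cE_W$ in probability.
\item[(ii)] Let $X=h*\eps$ be linear with $\|h\|_2=1$ and $\E|\eps_0|^{8d}\le K$. If $\Lambda_n\le n^{0.01}$ for all $n\in\cN\cup\{\nu\}$, then
\[
\E|\widehat\cE_W-\cE_{W,N}|\le Cm^{-1/20},
\]
where $C$ depends only on $W$, $d$ and $K$.
\end{itemize}
\end{theorem}

\begin{remark}
Like a flat-top window \cite{politis95,berg06}, $\lambda_N$ avoids tapering away the lags of interest. Here those lags reach almost to $N$, far beyond the bandwidths at which a spectral density can be estimated consistently. Part (ii) assumes no decay of the coefficients.
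\end{remark}

\section{A testing procedure}\label{sec:test}

The procedure is applied to the first differences of the data. Differencing maps (\ref{eq:null}) to a moving average of order $q+1$ with $\mu=0$ and $\sum_jh_j=0$. It preserves (A) and, as shown in the appendix, nonlinearity. In the definitions below, $x_1,\ldots,x_N$ and $q$ denote the differenced data and their order; this relabeling lowers $N-q$ by two. We take $m=\lceil(N-q)/2\rceil$.

List the finitely supported rational vectors on $\{0,1,\ldots\}$ as $u^{(1)},u^{(2)},\ldots$, with repetitions allowed and with $u^{(l)}$ supported on $\{0,\ldots,l\}$. For a stationary law $Q$ and $l\le d$, put
\[
\varphi_l(Q)=\E_Q\exp\Big(i\sum_ju^{(l)}_jX_j\Big),\qquad
\hat\varphi_l=\frac1\nu\sum_{t=1}^\nu\exp\Big(i\sum_ju^{(l)}_jx_{t+j}\Big).
\]
Let $\cW_d$ be the finite set of polynomials $F+zG$, where $z\in\{0,1,i\}$ and $F,G$ are monomials of degree at most $d$ in $d+1$ variables. The \emph{features} of the sample are
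\[
S_d=\big((\hat\varphi_l)_{l\le d},\ (\widehat\cE_W)_{W\in\cW_d}\big).
\]
Write $\hat x_I(\omega)=\sum_{t\in I}x_te^{-it\omega}$. The \emph{diagnostics} are
\[
D_0=\max\bigg\{\frac{\|\hat x_{[1,N]}\|_{L^4}}{\sqrt N},\quad
\max_{k\le N}\frac1{\sqrt N}\Big|\sum_{t\le k}x_t^2-\frac kN\sum_{t\le N}x_t^2\Big|,\quad
\max_I\frac{\|\hat x_I\|_{L^\infty}}{N^{0.505}}\bigg\},
\]
where $I$ runs over all subintervals of $[1,N]$, and, for $d\ge1$,
\[
D_d=\max\bigg\{D_0,\quad\frac1N\sum_{t\le N}|x_t|^{100d},\quad
\max_I\frac{\|\hat x_I\|_{L^\infty}}{|I|^{0.505}},\quad
\max_{I,\,W\in\cW_d}\frac{\|A^W_I\|_{L^\infty}}{|I|^{0.005}}\bigg\},
\]
where now $I$ runs over the blocks that occur in (\ref{eq:Ehat}).

\begin{quote}
\textsc{Linearity Test}\\
List as $R_1,R_2,\ldots$, in an order not depending on $N$, all regions
\[
\{D_d<C,\ S_d\in B\},
\]
where $d$ and $C$ are positive integers and $B$ is an open ball with rational center and radius. Such a region is taken to be empty while $N-q<4d$. Let $\Pi_N(R_i)$ be the supremum of the probability of $R_i$ over the null hypothesis, and put
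\[
\hat p_N=\min\Big(1,\ \inf\{2^i\,\Pi_N(R_i):\text{ the sample lies in }R_i\}\Big).
\]
Reject at level $\alpha$ if $\hat p_N<\alpha$.
\end{quote}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, and let $q_N$ be any sequence of nonnegative integers.
\begin{itemize}
\item[(i)] For every $N$ and every $Q\in\cM(q_N)$, we have $Q(\hat p_N<\alpha)\le\alpha$.
\item[(ii)] If $N-q_N\to\infty$, then $\hat p_N\to0$ in probability under every nonlinear process satisfying (A).
\item[(iii)] If $N-q_N\not\to\infty$, then for every $\beta>\alpha$ there is a bounded, $1$-dependent nonlinear process against which every sequence of level $\alpha$ tests of $\cM(q_N)$ has power at most $\beta$ for infinitely many $N$.
\end{itemize}
\end{theorem}

\begin{remark}
Assumption (A) is imposed only on the alternative. It holds for every stationary process that has all moments and whose strong mixing coefficients decay faster than any power. It excludes heavy-tailed alternatives such as the usual GARCH models. The null hypothesis allows, for example, discrete or Cauchy innovations and transfer functions with zeros anywhere.
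\end{remark}

\begin{remark}
The diagnostics are bounded in probability under (A), and the test rejects only when they are moderate. They take the place of assumptions on the null. The proof shows that if a moving average has bounded diagnostics with probability bounded away from zero, then on that event it behaves like a Gaussian process or like a process covered by Theorem \ref{thm:energy}(ii).
\end{remark}

\section{Polyspectral criteria}

One might hope to obtain an omnibus test more simply, by applying the constant-modulus criterion at every order. This fails, even if the phase in (\ref{eq:factor}) is also checked at each order.

\begin{theorem}\label{thm:blind}
For every odd $S\ge3$ there is a nonlinear process that satisfies (A), has a finite exponential moment and geometrically decaying cumulants, and has the following properties.
\begin{itemize}
\item[(i)] Its cumulants of all even orders, and of all orders below $S$, are those of an iid sequence.
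\item[(ii)] For every $s\ge2$ there are a constant $c_s$ and a real filter $h^{(s)}$ with $|\hat h^{(s)}|\equiv1$ such that $f_s=c_s\prod_i\hat h^{(s)}(\omega_i)$. In particular, every normalized polyspectrum has constant modulus.
\end{itemize}
\end{theorem}

\begin{remark}
In the example, the even orders share one filter and the odd orders share another. Only a comparison across orders reveals the nonlinearity. The test of Section \ref{sec:test} is consistent against this process whenever $N-q_N\to\infty$.
\end{remark}

\section{Conclusions}

Against ergodic alternatives with summable cumulants, the moving-average hypothesis is testable exactly when the number of observations exceeds the order by a diverging amount. Nothing else needs to be assumed about the null. The criteria that examine one polyspectrum at a time cannot achieve this, but the energies of polynomials of the series, together with its finite-dimensional distributions, can. The result is one of possibility: we give no efficient way to compute the probabilities $\Pi_N(R_i)$, and no rate for the power.

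\appendix

\section{Technical proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. An unmarked norm of a vector or array is Euclidean. We use the product theorem for cumulants \cite[Theorem 2.3.2]{brillinger81}: a joint cumulant of products is the sum, over indecomposable partitions of the factors, of the products of the cumulants of the blocks.

\pf{Theorem \ref{thm:closed}}
Under $Q_k$ we have $\E X_0=0$, and $\var(X_0^r)$ is bounded in $k$ for each $r$. By induction over $r=1,2,4,\ldots$ all moments are bounded, so they converge to those of $P$. The autocovariance of $P$ is in $\ell^2$, so $P$ has a spectral density. In particular $P$ is linear if it is Gaussian.

Consider a joint cumulant of two fixed groups of observations, the second shifted by $u$. We call this function of $u$ a \emph{slice}. It is a polynomial in the moments of the separate groups and in the covariances between monomials of the two groups. It vanishes when these covariances vanish. Hence every slice converges in $\ell^2$.

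Write $Q_k$ as $h_k*\eps_k$ with innovation variance one, and shift $h_k$ so that $|h_{k,0}|=\|h_k\|_\infty$. The norms $\|h_k\|_2$ are bounded. After passing to a subsequence there are two cases.

\step{Case 1: $\|h_k\|_\infty\to0$}
Drop the index $k$ and put $a_j=\kappa_4h_j^4$. These numbers have a common sign, and $\sum_ja_j$ is the fourth cumulant of $X_0$, which has a limit $a$. Also $\max_j|a_j|\to0$, because $\E(h_j\eps_0)^4\le|h_j|(\E X_0^6)^{1/2}$ by the Cauchy--Schwarz and Jensen inequalities. Now
\[
\cum(X_0,X_0,X_u,X_u)^2=\Big(\kappa_4\sum_jh_j^2h_{j+u}^2\Big)^2\ge\sum_ja_ja_{j+u}.
\]
For each fixed $L$, the sum of the right side over $|u|>L$ tends to $a^2$. Convergence of the slice in $\ell^2$ forces $a=0$. Thus $\sum_j\E(h_j\eps_0)^4\to0$, and $P$ is Gaussian by Lyapunov's theorem.

\step{Case 2: $|h_{k,0}|\ge c$}
By Jensen's inequality the innovations have bounded moments of each order. Along a subsequence they converge in law, and in all moments, to some $\eps$. We may also assume that $h_k\to h\in\ell^2$ coordinatewise, with $h_0\ne0$. If $\eps$ is Gaussian, all cumulants of $P$ of order above two vanish, and $P$ is Gaussian.

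Otherwise $\kappa_s(\eps)\ne0$ for infinitely many even $s$. If not, the symmetrization of $\eps$ would have a polynomial cumulant generating function. It would be Gaussian by Marcinkiewicz's theorem, and then so would $\eps$ by Cram\'er's theorem.

Fix such an even $s\ge4$. The slice with $s-2$ copies of $X_0$ and two copies of $X_u$ has modulus at least $|\kappa_s(\eps_k)|\,h_{k,0}^{s-2}h_{k,u}^2$. So the tails of $\sum_uh_{k,u}^4$ are uniformly small, and $h_k\to h$ in $\ell^4$.

The autocorrelation sequence of $h$ equals one at zero, and the supremum of its modulus elsewhere is below one. Truncating and rescaling the reversed filter therefore gives a finite filter $g$ such that $b=g*h$ has $b_0=1$ and $\sup_{j\ne0}|b_j|<1$. Choose a new $s\ge6$ with $\kappa_s(\eps)\ne0$ and $\sum_{j\ne0}|b_j|^{s-1}<1$. Put $b_k=g*h_k$ and $Y=g*X$. With $s-1$ copies of $Y_0$,
\[
\cum_{Q_k}(Y_0,\ldots,Y_0,X_u)=\kappa_s(\eps_k)\sum_jb_{k,j}^{s-1}h_{k,j+u}.
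\]
The left side converges in $\ell^2$. Since $b_k\to b$ in $\ell^4$, we have $b_k^{s-1}\to b^{s-1}$ in $\ell^1$. So the operators applied to $h_k$ on the right converge in norm to an invertible operator on $\ell^2$. Hence $h_k\to h$ in $\ell^2$, and $P$ is the law of $h*\eps$. (Isolating a coefficient by taking powers is a device from blind deconvolution \cite{shalvi93}.)\qed

\begin{lemma}\label{lem:cum}
Let $X=h*\eps$ be linear with $\|h\|_2=1$ and $\E|\eps_0|^{8d}\le K$. Let each of $V_1,\ldots,V_r$ have the form $n^{-1/2}\sum_{t\in I}F_te^{-it\omega}$, with its own interval $I$ of length $n$, frequency $\omega$, and monomial $F$ of degree at most $d$. Then
\begin{equation}\label{eq:cum}
\var(V_1)\le C\Lambda^2,\qquad
|\cum(V_1,\ldots,V_r)|\le Cn^{-1/4}\Lambda^{r+1}\quad(3\le r\le8),
\end{equation}
where $\Lambda=\Lambda_n$ and $C=C(d,K)$.
\end{lemma}

\pf{Lemma \ref{lem:cum}}
Apply the product theorem, with one row of factors for each $V_i$. Each block of a partition contributes a cumulant of $\eps_0$ times a sum, over one index $j$, of a product of coefficients. Singleton blocks contribute zero. A block within one row contributes a bounded constant that does not depend on $t$. The index of every other block is shared by at least two rows. So each term is a bounded multiple of $n^{-r/2}\sum\prod_iT_i$, where the sum is over all indices and each array has the form
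\[
T(j_1,\ldots,j_k)=\sum_{t\in I}e^{-it\omega}\prod_{l=1}^kg_l(t-j_l),\qquad k\ge1 .
\]
Here $g_l$ is a product of one or more shifts of $h$.

The matrix $G_l=(g_l(t-j))_{t\in I,\,j\in\bZ}$ has rows of norm at most one. Its operator norm is at most $\Lambda$, since a product of two or more shifts has $\ell^1$ norm at most one. For a nonempty set $L\subset\{1,\ldots,k\}$, let $G_L$ be the matrix with rows $\bigotimes_{l\in L}G_l(t,\cdot)$. Then $G_LG_L^T$ is the entrywise product of the positive semidefinite matrices $G_lG_l^T$, whose diagonal entries are at most one. By Schur's inequality $\|G_L\|_{\rm op}\le\Lambda$. It follows that $\|T\|\le\Lambda\sqrt n$. It also follows that $T$, viewed as a matrix by splitting its indices into two nonempty sets, has operator norm at most $\Lambda^2$.

If $k=1$, the increments of $j\mapsto e^{ij\omega}T(j)$ consist of two boundary terms and have $\ell^2$ norm at most two. Therefore
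\begin{equation}\label{eq:flat}
\max_j|T(j)|^2\le4\|T\| .
\end{equation}
For every $k$, then, fixing one index of $T$ leaves an array of norm at most $2\Lambda^2n^{1/4}$.

When every index occurs in at least two arrays, repeated use of the Cauchy--Schwarz inequality gives $|\sum\prod_iT_i|\le\prod_i\|T_i\|$. This proves the variance bound.

Let $r\ge3$. If some index occurs in three or more arrays, fix it, apply the last inequality, and then sum over it. This gives the bound $2\Lambda^2n^{1/4}(\Lambda\sqrt n)^{r-1}$. Otherwise every index occurs exactly twice. By indecomposability there are two arrays, say $T_1$ and $T_2$, that share an index, while $T_1$ also has an index not in $T_2$. Summing over their common indices gives an array of norm at most $\Lambda^2\|T_2\|$. The whole sum is then at most $\Lambda^2(\Lambda\sqrt n)^{r-1}$.\qed

\pf{Theorem \ref{thm:energy}}
Under (A), the product theorem shows that polynomials of $X$ have summable joint cumulants. The cumulants in (\ref{eq:cum}) are then $O(n^{1-r/2})$, so (\ref{eq:cum}) holds with $\Lambda=1$. In both parts we may therefore use (\ref{eq:cum}) with $\Lambda\le n^{0.01}$.

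Let $J=I+o$ with $|I|=n$, and put $e_n(o)=\sum_u(1-|u-o|/n)_+^2|\gamma_W(u)|^2$. We show that
\begin{equation}\label{eq:U}
\E|U(I,J)-e_n(0)-e_n(o)|\le Cn^{-1/20}.
\end{equation}
Summing over the terms of (\ref{eq:Ehat}) then proves (ii), and (i) follows from (\ref{eq:window}) by dominated convergence.

Let $V$ and $V'$ be the transforms $A_I^W$ and $A_J^W$ with the block means replaced by $\E W_0$. By (\ref{eq:cum}), $\E|V(\omega)|^8\le C\Lambda^8$. The difference $V-A_I^W$ equals $V(0)$ times $n^{-1}\sum_{t\in I}e^{-it\omega}$, a function bounded by one with $L^4$ norm at most $n^{-1/4}$. Hence
\begin{equation}\label{eq:eight}
\E\|A_I^W\|_{L^8}^8\le C\Lambda^8,
\end{equation}
and replacing $U(I,J)$ by $U'=\int|V|^2|V'|^2$ costs at most $C\Lambda^4n^{-1/4}$ in mean.

Let $Z$ and $Z'$ be any two such centered transforms, of $W$ or $\overline W$, at frequencies $\omega$ and $\omega'$. Shifting both blocks by one multiplies $\E ZZ'$ by $e^{-i(\omega+\omega')}$. It changes each transform by $O(n^{-1/2})$ in root mean square. Thus
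\[
|\E ZZ'|\le C\min\Big(\Lambda^2,\ \frac{\Lambda n^{-1/2}}{|1-e^{i(\omega+\omega')}|}\Big).
\]
The average of this bound is at most $C\Lambda^2n^{-1/4}$, both over $(\omega,\omega')$ and along $\omega'=\omega$.

We have
\[
\E|V|^2|V'|^2=\E|V|^2\,\E|V'|^2+|\E V'\overline V|^2+|\E VV'|^2+\cum(V,\overline V,V',\overline{V'}).
\]
By Parseval's identity the first two terms integrate to $e_n(0)$ and $e_n(o)$. The last two integrate to $O(\Lambda^5n^{-1/4})$.

Finally, expand the covariance of the integrands at $\omega$ and $\omega'$ in cumulants. Every term contains a cumulant of order at least three, or a covariance that links the two frequencies. So $\var(U')\le C\Lambda^{10}n^{-1/4}\le Cn^{-0.15}$, and (\ref{eq:U}) follows.\qed

\medskip
The next three lemmas remove all assumptions on the innovations. The first is a concentration-function inequality of the kind studied by Kanter \cite{kanter76}.

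\begin{lemma}\label{lem:KR}
Let $2\le p<\infty$, let $v_j$ be finitely many vectors in $\ell^p$, and let $\eps_j$ be iid. Let $\delta$ be the difference of two independent copies of $\eps_0$. If $t>0$ and $\Pr(\|\sum_j\eps_jv_j\|_p\le t)\ge\beta>0$, then
\[
\sum_j\E\min\big(\|\delta v_j\|_p^p/t^p,\,1\big)\le C(p,\beta).
\]
\end{lemma}

\pf{Lemma \ref{lem:KR}}
For iid copies $\delta_j$ of $\delta$ we have $\Pr(\|\sum\delta_jv_j\|_p\le2t)\ge\beta^2$. Put $a=2^{p+3}$. If the sum in the lemma is at least $L(a+1)$, there are $L$ disjoint groups of indices that each contribute at least $a$. By Chebyshev's inequality, in each group $\sum\|\delta_jv_j\|_p^p\ge at^p/2$ with probability at least $1/2$.

Let $Z$ be the sum of $\delta_jv_j$ over a group, and condition on the $|\delta_j|$. The signs are independent and symmetric. Working coordinatewise gives $\E\|Z\|_p^p\ge\sum\|\delta_jv_j\|_p^p$, and the Khintchine and Minkowski inequalities give $\E\|Z\|_p^{2p}\le C_p(\E\|Z\|_p^p)^2$. By the Paley--Zygmund inequality, $\Pr(\|Z\|_p>2t)\ge c_p$ unconditionally.

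Kleitman's theorem \cite{kleitman70}, \cite[\S4]{bollobas86} states that if $k$ vectors in a normed space have norm greater than $R$, then a ball of radius $R$ contains at most $\binom k{\lfloor k/2\rfloor}$ of their $2^k$ signed sums. Apply it to the group sums, which are independent and symmetric. We obtain $\beta^2\le C_pL^{-1/2}$, which bounds $L$.\qed

\medskip
For a filter $h$ supported on $[0,q]$, write $H_j=(h_{t-j})_{t=1}^N\in\bR^N$, and let $H$ be the matrix with these columns. We use three immediate properties of $D_0$.
\begin{itemize}
\item[(D1)] It is invariant under time reversal, and $\|x\|\le D_0(x)\sqrt N$.
\item[(D2)] If $D_0(x)$ and $\|e\|$ are bounded, so is $D_0(x+e)$.
\item[(D3)] If $D_0(x)$ and $D_0(x')$ are bounded, and $x=x'$ on an interval of length at least $cN$, then $\sum_{t\in I}(x_t^2-x_t'^2)=O(\sqrt N)$ uniformly over intervals $I$.
\end{itemize}
The next lemma says that one large innovation can be concealed at only a vanishing fraction of positions.

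\begin{lemma}\label{lem:shot}
Fix $C_0$. Uniformly over $q<N$, filters $h$ supported on $[0,q]$, and vectors $y\in\bR^N$,
\[
\#\{j:\ D_0(y+H_j)\le C_0,\ \|H_j\|^2>N^{0.51}\}=o(N).
\]
\end{lemma}

\pf{Lemma \ref{lem:shot}}
Suppose that the count is at least $9cN$ along a subsequence, for some fixed $c>0$. Since $q<N$, at most $2cN+1$ indices satisfy both $j\le cN$ and $j+q>(1-c)N$. After a time reversal if necessary, a set $G$ of at least $3cN$ of the counted indices has $j+q\le N-\lfloor cN\rfloor$. The vectors $x^j=y+H_j$, $j\in G$, agree on the last $\lfloor cN\rfloor$ coordinates, so (D3) applies to any two of them.

Let $j_1=\max G$ and $j_0=\min G$. The vector $\Delta=H_{j_1}-H_{j_0}$ has norm $O(\sqrt N)$ by (D1). Extend it by zero for $t>N$. Then
\[
H_{j_1}(t)=\sum_{k\ge0}\Delta\big(t+k(j_1-j_0)\big),
\]
with a bounded number of nonzero terms. Hence $\|H_{j_1}\|^2=O(N)$.

Let $\langle\cdot,\cdot\rangle_a$ and $\|\cdot\|_a$ refer to the coordinates in $(a,N]$. Every $H_j$ with $j\in G$ is a left shift of $H_{j_1}$. So for $j'\in G$, Parseval's identity and the last component of $D_0$ give
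\[
\sum_{j\in G}\langle x^{j'},H_j\rangle_a^2\le C_0^2N^{1.01}\|H_{j_1}\|^2=O(N^{2.01}).
\]
Let $a$ range over the multiples of $l=\lfloor cN\rfloor$ in $[0,N)$. The number of pairs $j,j'\in G$ with $j'-j\ge l$ is of order $N^2$. By averaging, for one such pair both $\langle x^j,H_{j'}\rangle_a$ and $\langle x^{j'},H_j\rangle_a$ are $O(N^{0.505})$ for all these $a$. Therefore
\[
\|H_{j'}\|_a^2-\|H_j\|_a^2
=\|x^{j'}\|_a^2-\|x^j\|_a^2-2\langle x^j,H_{j'}\rangle_a+2\langle x^{j'},H_j\rangle_a=O(N^{0.505}).
\]
The left side equals $\sum_{a<t\le a+j'-j}h_{t-j'}^2$. Summing over $a$ gives $\|H_{j'}\|^2=O(N^{0.505})$, which contradicts $j'\in G$.\qed

\begin{lemma}\label{lem:reduce}
Fix $d\ge1$, $C_0$ and $\beta>0$. Along a sequence of $N$ with $N-q_N\to\infty$, let $X=h*\eps\in\cM(q_N)$ with $\sum_jh_j=0$. The filter and the innovation law may depend on $N$. Suppose that $(X_1,\ldots,X_N)$ lies in a set $R^N\subset\{D_d<C_0\}$ with probability at least $\beta$. Then, along a subsequence, there are points $x^N\in R^N$ and centered stationary laws $Q_N$ such that
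\[
\hat\varphi_l(x^N)-\varphi_l(Q_N)\to0\qquad(l\le d),
\]
and one of the following holds.
\begin{itemize}
\item[(a)] Each $Q_N$ is Gaussian, possibly degenerate.
\item[(b)] Each $Q_N$ belongs to $\cM(q_N)$ and has moments of all orders, and $\widehat\cE_W(x^N)-\cE_{W,N}(Q_N)\to0$ for all $W\in\cW_d$.
\end{itemize}
\end{lemma}

\pf{Lemma \ref{lem:reduce}}
We also write $X$ for the sample vector $\sum_j\eps_jH_j$, and $\eps$ for a generic innovation. Normalize so that $\|h\|_2=1$. Since $\sum h_j=0$, adding a constant to the innovations does not change $X$, and we take their median to be zero. Constants may depend on $d$, $C_0$ and $\beta$. Put $p=100d$ and $b=\|\hat h\|_{L^4}^2$. Then $b$ is the $\ell^2$ norm of the autocorrelation sequence of $h$, so $1\le b\le\sqrt{2N}$.

\step{Step 1: two truncated moments}
We claim that
\begin{equation}\label{eq:trunc}
\E\min(\|h\|_p^p|\eps|^p,N)\le C,\qquad \E\min(b\eps^2,N)\le C .
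\end{equation}
Since $\Pr(|\eps|>x)\le2\Pr(|\delta|>x)$, it suffices to prove this for $\delta$. We use the inequality $\min(ay,1)\ge(y/y^*)\min(ay^*,1)$, valid for $a\ge0$ and $0\le y\le y^*$.

On $R^N$ we have $\|X\|_p^p\le C_0N$. Also $\|H_j\|_p^p\le\|h\|_p^p$ and $\sum_j\|H_j\|_p^p=N\|h\|_p^p$. Lemma \ref{lem:KR} gives the first bound.

For the second, note that whenever $D_0(x)\le C_0$,
\begin{equation}\label{eq:HT}
\|H^Tx\|^2=\int|\hat h|^2|\hat x_{[1,N]}|^2\le CNb .
\end{equation}
Apply Lemma \ref{lem:KR} with exponent two and $v_j=H^TH_j$. Partial Fourier sums are uniformly bounded on $L^4$ (M.~Riesz), so $\|v_j\|^2\le Cb^2$. Let $\Gamma_n$ be the $n\times n$ autocorrelation matrix of $h$. In Frobenius norm,
\[
\sum_j\|v_j\|^2=\|\Gamma_N\|^2\ge\tfrac14\|\Gamma_{2N}\|^2\ge\tfrac14Nb^2 .
\]
The first inequality holds because $\Gamma_{2N}$ is positive semidefinite with diagonal blocks $\Gamma_N$, and the second because $q_N<N$. This proves (\ref{eq:trunc}). In particular the innovation laws are tight.

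\step{Step 2: removing the largest innovations}
Let $T_N\to\infty$ satisfy $N\Pr(|\eps|>T_N)=O(1)$. Write $\eps_j=(1-\xi_j)\eps'_j+\xi_j\eps''_j$, with all variables on the right independent. Here $\xi_j$ is Bernoulli with mean $\Pr(|\eps|>T_N)$, and $\eps'_j$ and $\eps''_j$ have the laws of $\eps$ given $|\eps|\le T_N$ and given $|\eps|>T_N$. Put $X'=h*\eps'$, which is centered, and $w=X-X'$. We claim that
\begin{equation}\label{eq:w}
\Pr\Big(X\in R^N,\ \sum_{t=1}^Nw_t^2>N^{0.52}\Big)\to0 .
\end{equation}

Write $w=z-e$, with $z=\sum\xi_j\eps''_jH_j$ and $e=\sum\xi_j\eps'_jH_j$. The number $k$ of indices $j\in[1-q_N,N]$ with $\xi_j=1$ is $O_p(1)$, and $\|e\|=O_p(1)$. By (D2), $D_0(X'+z)$ is $O_p(1)$ on the event $X\in R^N$.

Label the $k$ terms of $z$ in random order. Condition on $X'$, on $k$, on the $k$ values $\eps''$, and on all positions but one. The remaining position is uniform on at least $N-k$ sites. Apply Lemma \ref{lem:shot} with the filter $\eps''h$, where $\eps''$ is the value attached to that position. For any fixed $C_1$, the probability that $D_0(X'+z)\le C_1$ while this term has squared norm above $N^{0.51}$ tends to zero. A union bound over the $k$ terms gives (\ref{eq:w}).

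\step{Step 3: the case $\|h\|_\infty\ge c$ along a subsequence}
By (\ref{eq:trunc}) we may take $T_N=N^{1/p}$, and then $\E|\eps'|^p\le C$. If $\var(\eps')\to0$ along a subsequence, (\ref{eq:w}) gives (a) with the zero process. So assume $\var(\eps')\ge c$, and let $Q_N$ be the law of $X'$.

We first show that, for large $N$,
\begin{equation}\label{eq:Lambda}
\Lambda_n\le n^{0.01}\qquad\text{for all }n\in\cN\cup\{\nu\}.
\end{equation}
Let $\Phi_n$ be the Fej\'er kernel, and let $a$ be a vector supported on $[1,n]$. Then $n\,\Phi_n*|\hat a|^2$ is the sum of $|\hat a_I|^2$ over all intervals $I\subset\bZ$ of length $n$. Pairing each initial segment of $[1,n]$ with its complement gives $|\hat a|^2\le2\,\Phi_n*|\hat a|^2$. Integrating against $|\hat h|^2$ yields
\[
\Lambda_n^2\le2\max_\omega\,(\Phi_n*|\hat h|^2)(\omega)=\frac2n\max_\omega\sum_j\Big|\sum_{t=1}^nh_{t-j}e^{-it\omega}\Big|^2 .
\]
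Suppose that (\ref{eq:Lambda}) fails at some $n=n(N)\ge m$ for infinitely many $N$. At a maximizing frequency, the real or the imaginary part of $\hat X_{[1,n]}$ has the form $\sum_jg_j\eps_j$ with $\|g\|\ge n^{0.51}/2$. Taking the part with the larger norm, (\ref{eq:flat}) gives $\|g\|_\infty=o(\|g\|)$. Given $\xi$ and $\eps''$, Lyapunov's theorem shows that this sum is asymptotically normal with standard deviation at least $cn^{0.51}$. It therefore lies in $[-C_0n^{0.505},C_0n^{0.505}]$ with probability tending to zero. This contradicts $\Pr(X\in R^N)\ge\beta$, and proves (\ref{eq:Lambda}).

Theorem \ref{thm:energy}(ii) now gives $\widehat\cE_W(X')-\cE_{W,N}(Q_N)\to0$ in probability.

Next we show that $\hat\varphi_l(X')-\varphi_l(Q_N)\to0$ in probability. Write $\nu\hat\varphi_l(X')=\sum_te^{iY_t}$, where $Y_t=\sum_jg_{t-j}\zeta_j$ with centered innovations $\zeta_j$ and with $g$ a fixed finite combination of shifts of $h$. Put $a_j=\sum_{t\le\nu}g_{t-j}^2$, so that $\sum_ja_j^2\le CN$. Setting $\zeta_j$ to zero changes $\sum_te^{iY_t}$ by
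\[
i\zeta_j\sum_tg_{t-j}e^{i(Y_t-g_{t-j}\zeta_j)}+O(a_j\zeta_j^2).
\]
The sum over $t$ here is independent of $\zeta_j$, and it differs from $\sum_tg_{t-j}e^{iY_t}$ by at most $a_j|\zeta_j|$. The Efron--Stein inequality gives
\[
\var\big(\nu\hat\varphi_l(X')\big)\le C\Big(N\Lambda_\nu^2+\sum_ja_j^2\Big)=o(N^2).
\]

It remains to pass from $X'$ to $X$ on the event $X\in R^N$. For $\hat\varphi_l$ this follows from (\ref{eq:w}). For the energies we need $w$ to be small on the end blocks too. Fix a length $n\le N/2$, and call a time $\tau$ \emph{bad} if
\[
\sum_{\tau<t\le\tau+N}w_t^2\le N^{0.52}\quad\text{and}\quad\sum_{\tau<t\le\tau+n}w_t^2>nN^{-0.46}.
\]
Among $\lfloor N/2\rfloor$ consecutive times, the short blocks of all bad times lie in the long block of the first bad time. They cover each point at most $n$ times. So at most $N^{0.98}$ of these times are bad. Since $w$ is stationary, time zero is bad with probability $O(N^{-0.02})$. The same argument applies at the other end of the sample.

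There are $O(\log N)$ blocks $I$ in (\ref{eq:Ehat}). So on the event $X\in R^N$, apart from a set of vanishing probability, the following hold for all of them.
\begin{itemize}
\item The mean square of $w$ over the observations used by $I$ is at most $N^{-0.46}$.
\item $\max_t(|X_t|+|X'_t|)\le N^{2/p}$.
\item $\|A_I^W\|_{L^8}\le N^{0.011}$ for both $X$ and $X'$, by the definition of $D_d$ and by (\ref{eq:eight}).
\end{itemize}
The first two statements give $\|A_I^W(X)-A_I^W(X')\|_{L^2}\le CN^{-0.21}$. Since $\|f\|_{L^4}\le\|f\|_{L^2}^{1/3}\|f\|_{L^8}^{2/3}$, the $L^4$ distance is at most $CN^{-0.06}$. By H\"older's inequality each term of (\ref{eq:Ehat}) changes by $O(N^{-0.02})$. Thus $\widehat\cE_W(X)-\widehat\cE_W(X')\to0$ on an event of probability at least $\beta-o(1)$. This proves (b).

\step{Step 4: a tail bound}
For the remaining case we need
\begin{equation}\label{eq:tail}
\Pr(x<|\eps|\le2x)\le C(x^{-4}+N^{-1})\qquad\text{for all }x\ge1 .
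\end{equation}
We prove this by a perturbation and coupling argument, in the manner of Chatterjee \cite{chatterjee19}. If (\ref{eq:tail}) fails, then along a subsequence there is $x=x_N$ such that $\varpi=\Pr(x<|\eps|\le2x)$ satisfies $N\varpi\to\infty$ and $\varpi x^4\to\infty$. In particular $x\to\infty$. By (\ref{eq:trunc}), $\varpi bx^2\le C$, and so $b=o(x^2)$. Choose $\rho=o(\sqrt{\varpi/N})$ such that
\[
N\rho\to\infty,\qquad \sqrt N\rho x^2\to\infty .
\]
This step uses only the bound on $D_0$. So, reversing time if necessary, we may assume $\sum_{j\ge q_N/2}h_j^2\ge1/2$. Let $J=\{j:N/2<j+q_N\le3N/4\}$. For $j\in J$ we have $\|H_j\|^2\ge1/2$, and $H_j$ vanishes on the last quarter of the sample.

Fix $C_1$ with $\Pr(|\eps|\le C_1)\ge1/2$, and fix an integer $L>2/\beta$. Let $\theta_j$ be independent and uniform on $[0,1]$. Let $\tilde\eps_j$ be independent draws from the law of $\eps$ given $x<|\eps|\le2x$. For $0\le l\le L$, obtain $X^{(l)}$ from $X$ by replacing $\eps_j$ with $\tilde\eps_j$ whenever $j\in J$, $|\eps_j|\le C_1$ and $\theta_j\le l\rho$.

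Each modified innovation has $\chi^2$ divergence $O(\rho^2/\varpi)=o(1/N)$ from the original one. So the laws of $X^{(l)}$ and $X$ are at total variation distance $o(1)$. Each of the $L+1$ events $\{D_0(X^{(l)})\le C_0\}$ thus has probability at least $\beta-o(1)$. By Bonferroni's inequality two of them, with indices $l<l'$, occur together with probability bounded away from zero. Call this joint event $\Omega$.

Write $Z=X^{(l')}-X^{(l)}=\sum_{j\in J}\zeta_jH_j$. The $\zeta_j$ are iid. They are nonzero with probability of exact order $\rho$, and in that case $x/2\le|\zeta_j|\le3x$. Given the innovations of $X^{(l)}$, the mean of $|\zeta_j|$ is at most $C\rho x$. By (\ref{eq:HT}),
\[
\E\big[|\langle X^{(l)},Z\rangle|;\ D_0(X^{(l)})\le C_0\big]\le C\rho x\sqrt N\sqrt{Nb}=o(N\rho x^2).
\]
On $\Omega$, property (D3) gives $\|X^{(l')}\|^2-\|X^{(l)}\|^2=O(\sqrt N)=o(N\rho x^2)$. This difference equals $\|Z\|^2+2\langle X^{(l)},Z\rangle$. Hence there is $t$ with $t^2=o(N\rho x^2)$ such that $\Pr(\|Z\|\le t)$ is bounded away from zero. Lemma \ref{lem:KR} then says that $N\rho\min(x^2/t^2,1)$ is bounded. But this quantity tends to infinity, so (\ref{eq:tail}) holds.

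\step{Step 5: the case $\|h\|_\infty\to0$}
Fix $\theta\in(0,1)$. By (\ref{eq:trunc}) we may apply Step 2 with $T_N=\theta\sqrt N$. Let $X^\circ=h*(\eps'1\{|\eps'|\le1/\theta\})$. Summing (\ref{eq:tail}) over dyadic ranges gives
\[
\E(X'_0-X^\circ_0)^2\le C\theta^2,
\]
with $C$ independent of $\theta$.

The innovations of $X^\circ$ are bounded by $1/\theta$. By (\ref{eq:trunc}) and $b\le\sqrt{2N}$, their variance is at most $C/b$ for large $N$. So the autocovariance of $X^\circ$ is bounded in $\ell^2$. Let $Q_N$ be the centered Gaussian law with this autocovariance, and put $Y_t=\sum_ju^{(l)}_jX^\circ_{t+j}$. Since $\|h\|_\infty\to0$, the characteristic functions of $Y_0$ and of $Y_0-Y_v$ at one are within $o(1)$ of their Gaussian values, uniformly in $v$. Hence
\[
|\cov(e^{iY_0},e^{iY_v})|\le C|\cov(Y_0,Y_v)|+o(1),
\]
and $\hat\varphi_l(X^\circ)-\varphi_l(Q_N)\to0$ in probability.

Combine this with (\ref{eq:w}) and Markov's inequality. For large $N$ there is a point of $R^N$ at which $|\hat\varphi_l-\varphi_l(Q_N)|\le C\theta$ for all $l\le d$. Letting $\theta\to0$ slowly gives (a).\qed

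\pf{Theorem \ref{thm:main}}

\medskip\noindent{\sc Proof of {\rm(i)}.}
If $\hat p_N<\alpha$, the sample lies in some $R_i$ with $\Pi_N(R_i)<\alpha2^{-i}$. Under any null law, the union of these regions has probability at most $\alpha$.

\medskip\noindent{\sc Proof of {\rm(ii)}.}
We first check that differencing preserves nonlinearity. Suppose that $X$ satisfies (A) and that $X_t-X_{t-1}$ is linear with filter $g$. Since $X$ has a spectral density, $\hat h=\hat g/(1-e^{-i\omega})$ is in $L^2$. The variable $X_t-n^{-1}\sum_{k=1}^nX_{t-k}$ is a finite filter of the differences, and it converges in mean square to $X_t-\E X_0$. Its transfer function with respect to the innovations converges to $\hat h$ in $L^2$. So $X$ is linear.

Now let $P$ be the law of the differenced alternative. It is centered and nonlinear, and it satisfies (A). By ergodicity and Theorem \ref{thm:energy}(i), $S_d$ converges in probability to
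\[
s_d(P)=\big((\varphi_l(P))_{l\le d},\ (\cE_W(P))_{W\in\cW_d}\big).
\]

Moreover $D_d=O_p(1)$ under $P$. To see this, note that summability of cumulants bounds all moments of the normalized centered transforms, uniformly in the block and the frequency. This handles the $L^4$ term, and the sample moment has bounded mean. A trigonometric polynomial $V$ with $n$ consecutive frequencies satisfies $\|V\|_{L^\infty}^{2r}\le rn\int|V|^{2r}$. With $r$ large, Markov's inequality and a union bound handle all the $L^\infty$ terms. Finally, a sum of $n$ consecutive variables $X_t^2-\E X_0^2$ has fourth moment at most $Cn^2$. The maximum of the first $N$ partial sums then has fourth moment $O(N^2)$ \cite{moricz76}, which handles the cumulative sum.

We claim that there are $d$ and a rational ball $B\ni s_d(P)$ such that
\begin{equation}\label{eq:claim}
\Pi_N(\{D_d<C,\ S_d\in B\})\to0\qquad\text{for every }C.
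\end{equation}
This proves (ii). Indeed, such a region $R_i$ has $P$-probability as near one as we wish when $C$ and $N$ are large, and on it $\hat p_N\le2^i\Pi_N(R_i)\to0$.

Suppose that (\ref{eq:claim}) fails. For each $d$, take a rational ball of diameter below $1/d$ containing $s_d(P)$, and apply Lemma \ref{lem:reduce}. It gives a sample size $N_d$, as large as we wish, and a law $Q_d$ with $|\varphi_l(Q_d)-\varphi_l(P)|\le2/d$ for $l\le d$.

If case (a) occurs for infinitely many $d$, these centered Gaussian laws have bounded variances and converge weakly to $P$. Then $P$ is Gaussian with a spectral density, and so is linear.

Otherwise case (b) occurs for all large $d$. We may then take $N_d-q_{N_d}\ge4d$ and
\[
|\cE_{W,N_d}(Q_d)-\cE_W(P)|\le2/d\qquad(W\in\cW_d).
\]
Since $\cE_{W,N}\ge\gamma_W(0)^2$, all moments under $Q_d$ are bounded, as in the proof of Theorem \ref{thm:closed}. So $Q_d\to P$ weakly and in all moments. In particular $\gamma_W(u)$ converges for each fixed $u$.

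Under $Q_d$, the sequence $\gamma_W(u)$ vanishes for $|u|>q_{N_d}+d$, and $q_{N_d}+d\le\nu-m$. By (\ref{eq:window}) and the symmetry of $|\gamma_W|$, for every $L$,
\[
\limsup_{d\to\infty}\sum_{|u|>L}|\gamma_W^{Q_d}(u)|^2
\le72\limsup_{d\to\infty}\sum_{|u|>L}\lambda_{N_d}(u)|\gamma_W^{Q_d}(u)|^2
=72\sum_{|u|>L}|\gamma_W^P(u)|^2 .
\]
Thus $\gamma_W$ converges in $\ell^2$. The cross-covariances of monomials $F$ and $G$ are linear combinations of $\gamma_F$, $\gamma_G$, $\gamma_{F+G}$ and $\gamma_{F+iG}$, so they also converge in $\ell^2$. By Theorem \ref{thm:closed}, $P$ is linear. In both cases we have a contradiction, so (\ref{eq:claim}) holds.

\medskip\noindent{\sc Proof of {\rm(iii)}.}
We return to the undifferenced data. There is $k\ge1$ such that $q_N\ge N-k$ for infinitely many $N$. For such $N$ put $q=N-k$, and assume $q>k+1$. Compare the process (\ref{eq:two}) with
\[
\tilde X_t=\eps_t+\eta(\eps_{t-q+1}+\eps_{t-q}),
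\]
which belongs to $\cM(q_N)$. Couple the two samples by setting $\eps'_t=\eps_{t-q+1}$ for $0\le t<q$ and drawing the remaining $\eps'_t$ afresh. The samples then agree for $t<q$.

Condition on everything except $\eps_q,\ldots,\eps_N$. In each sample the last $k+1$ observations are independent and uniform on intervals of length two. Corresponding intervals are displaced by at most $4\eta$. So the total variation distance between the two sample laws is at most $2\eta(k+1)$. Choose $\eta$ to make this at most $\beta-\alpha$. The process (\ref{eq:two}) is bounded and $1$-dependent, and it is nonlinear by Remark \ref{rmk:two}.\qed

\pf{Theorem \ref{thm:blind}}
Let $a_0=-1/2$, $a_j=3\cdot2^{-j-1}$ for $j\ge1$, and $a_j=0$ for $j<0$. These are the coefficients of $(z-\frac12)/(1-\frac z2)$, so $|\hat a|\equiv1$.

Let $L_j$, $j\ge0$, be independent Laplace variables with scales $\sigma_j=5(3/4)^j$, and let $M$ be the law of the sequence $(L_j)$. We have $\sum_j|a_j|/\sigma_j\le1$. So for $k\in\bZ$, the law $M_k$ of $(L_j+ka_j)$ has density at most $e^{|k|}$ with respect to $M$.

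Put $\theta=e^{-S}/2$, and expand $\exp(\theta\sinh^Sx)=\sum_{k\in\bZ}b_ke^{kx}$. Then
\[
\sum_kb_k=1,\qquad \sum_k|b_k-1\{k=0\}|\,e^{|k|}\le\exp(\theta e^S)-1<1 .
\]
Although some $b_k$ are negative, $\sum_kb_kM_k$ is therefore a probability measure, with density between zero and two with respect to $M$. Let $Z^{(t)}$, $t\in\bZ$, be iid sequences with this law, and define
\[
X_t=\sum_{j\ge0}Z_j^{(t-j)} .
\]
The series converges absolutely almost surely, and $X$ is stationary and ergodic.

Let $\psi$ be the cumulant generating function of $\sum_jL_j$. For small, finitely supported $u$, multiplying the moment generating functions of the $Z^{(t)}$ gives
\[
\log\E\exp\Big(\sum_tu_tX_t\Big)=\sum_t\psi(u_t)+\theta\sum_j\sinh^S\Big(\sum_tu_ta_{t-j}\Big).
\]
The first term is even in $u$ and is that of an iid sequence. The second is odd and begins at degree $S$. This proves (i) and the existence of an exponential moment. For odd $s$,
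\[
\cum(X_{t_1},\ldots,X_{t_s})=\theta\,(\sinh^S)^{(s)}(0)\sum_j\prod_{l=1}^sa_{t_l-j}.
\]
These cumulants decay geometrically. Statement (ii) holds with the identity filter for even $s$ and with the filter $a$ for odd $s$.

Suppose that $X$ were linear with filter $h$. The slice $\cum(X_0,X_0,X_u,X_u)=\kappa_4\sum_jh_j^2h_{j+u}^2$ is nonzero at $u=0$ and zero elsewhere. So $h$ would have a single nonzero coefficient, and $X$ would be iid. But the cumulant of $S-1$ copies of $X_0$ and one copy of $X_1$ equals $\theta\,S!\sum_{j\ge0}a_j^{S-1}a_{j+1}$, which is positive. Hence $X$ is nonlinear.\qed

\end{document}
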